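# Learning Unions of Boxes with Nearly Optimal Over-Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mo, Scott and Downey showed that a union of $k$ boxes in $\{0,\ldots,t-1\}^d$ can be learned exactly from $O(k)$ equivalence queries and $O(kd\log t)$ membership queries, provided that every answer names the box containing the point. We show that in high dimension almost none of these fine-grained answers are needed. For disjoint boxes, we keep both query bounds and polynomial time while buying only $O(k\log^2k\,\log(dt))$ fine-grained labels in expectation. For identifying the boxes, this is optimal up to the factor $\log^2k$ when $k\le 2t^{\lfloor d/2\rfloor}$. We then allow the boxes to overlap, with the oracle naming any one box that contains the point. Here $O(k^2\log t+k\log d)$ fine-grained labels suffice for proper learning in polynomial time. For $d\ge2k$, every proper learner making $2^{o(k)}$ queries needs $\Omega(k^2)$ of them.

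## 1 Introduction

Many classes are unions of simpler subclasses, and an annotator can describe an instance at either level. A *coarse* label says whether a phrase is a Location. A *fine* label says that it is a Museum or a Lake, and usually costs more. Mo, Scott and Downey [1] introduced *active over-labeling*, in which a learner buys fine labels in order to learn the coarse concept.

Their result for exact learning [1, Proposition 5], which we call the *baseline*, concerns unions of $k$ axis-parallel boxes in $\{0,\ldots,t-1\}^d$. It obtains a point of each box from an equivalence query and locates the $2d$ faces of that box by binary search. This takes polynomial time, whereas proper learning from coarse labels alone is intractable [2].

The baseline has two limitations. All of its $O(kd\log t)$ membership queries are bought at the fine price. It also uses a label as a membership test for each individual box. When a point receives a single label, this is justified only if the boxes are disjoint. We address both limitations.

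| Boxes | Result | Equivalence queries | Coarse labels | Fine labels |
|---|---|---|---|---|
| Disjoint | Baseline [1] | $O(k)$ | none | $O(kd\log t)$ |
| Disjoint | Proposition 1 (to identify the boxes) | any | any | $\Omega(k\log(dt))$ |
| Disjoint | **Proposition 2** | $k+1$ | $O(kd\log t)$ | $O(k\log^2k\,\log(dt))$ expected |
| Disjoint | Proposition 3 | polynomial | polynomial | $O(k\log d+k\log k\log t)$ |
| Overlapping | Proposition 4 | $2^{o(k)}$ | $2^{o(k)}$ | $\Omega(k^2)$ |
| Overlapping | Proposition 5 | $O(k^2\log t+k\log d)$ | polynomial | $O(k^2\log t+k\log d)$ |

Proposition 2 is our main result. It implies the baseline's bounds and makes the number of fine labels logarithmic in the dimension. Together, the results show that the amount of over-labeling required is nearly linear in $k$ for identifying disjoint subconcepts, and quadratic for learning a union of overlapping ones.

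Section 2 defines the model and explains the ideas. Section 3 contains the results and proofs. Section 4 discusses labeling costs, Section 5 covers related work, and Section 6 concludes.

## 2 Problem Definition

Let $\mathcal X=\{0,\ldots,t-1\}^d$, where $t\ge2$. The target $f\subseteq\mathcal X$ is a union of at most $k$ nonempty boxes $B_i$, and $k\ge2$ is known. The learner has three kinds of queries.

- The *coarse label* of $x$ says whether $x\in f$.
- The *fine label* of $x$ is '$-$' if $x\notin f$. Otherwise it is an index $i$ with $x\in B_i$, chosen arbitrarily if there are several.
- An *equivalence query* (EQ) [3] submits a hypothesis, which is either accepted as equal to $f$ or answered with an arbitrary counterexample. The counterexample carries no fine label.

All learners are *proper*: every hypothesis, including the output, is a union of at most $k$ boxes. "Polynomial" means polynomial in $k$, $d$ and $\log t$. Points outside $\mathcal X$ count as negative.

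A *direction* is a pair $\phi=(j,\sigma)$ with $1\le j\le d$ and $\sigma=\pm1$. Put $e_\phi=\sigma e_j$ and $\phi(x)=\sigma x_j$. The *face* of a box $B$ in direction $\phi$ is the number $\phi(B)=\max_{x\in B}\phi(x)$. The *ray* from $y$ in direction $\phi$ consists of the points $y+se_\phi$ for integers $s\ge0$. A sign vector $r\in\{\pm1\}^d$ *selects* the $d$ directions $(j,r_j)$. We write $C\vee y$ for the smallest box containing a box $C$ and a point $y$.

For $y\in F\subseteq\mathcal X$, the procedure $\mathrm{Search}(F,y,\phi)$ bisects the ray, keeping one endpoint in $F$ and the other outside. After $O(\log t)$ tests of membership in $F$, it returns a point $y'\in F$ on the ray with $y'+e_\phi\notin F$. The set $F$ need not be convex. For any box $B$,

$$y'\in B\subseteq F\quad\Longrightarrow\quad\phi(B)=\phi(y').\tag{2.1}$$

If the boxes are disjoint, taking $F=B_i$ determines a face of $B_i$ from $O(\log t)$ fine labels. We call this a *fine search*.

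### 2.1 Intuition

A search that uses coarse labels finds the correct face unless it ends in another box, and two fine labels can check many such searches at once. The difficulty is that there may be $\Theta(k^2)$ contacts between boxes, as among the leaves of a decision list. We cannot afford to resolve each contact separately.

We therefore explore a random orthant depth-first. When a search ends in another box, we learn that box's intersection with the orthant and remove it, so that it misleads no further search there. This is cheap, because a box that meets a random orthant is likely to contain the apex in all but $O(\log k)$ coordinates. Each such visit also corrects a constant fraction of the box's wrongly guessed faces.

With overlaps, a known box cannot be removed, since it may conceal part of another. We instead use coarse labels to move each counterexample to a point where every possible fine label makes progress.

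## 3 Theoretical Results

For each of the two settings, we give the lower bound first and then the algorithms.

### 3.1 Exact Learning of Disjoint Boxes

The baseline identifies every subconcept $B_i$, and so do the algorithms of this section.

**Proposition 1.** *Let $k\le2t^{\lfloor d/2\rfloor}$. A randomized learner that always identifies each of $k$ disjoint boxes needs $\Omega(k\log(dt))$ fine labels in expectation on some target, however many other queries it makes.*

**Proof:** Let $h=\lfloor k/2\rfloor$. Fix $h$ different settings of the first $\lfloor d/2\rfloor$ coordinates, giving $h$ disjoint slabs, and reserve two indices for each slab. Cut each slab in two along one of the remaining coordinates, and assign its indices in either order. There are $M=2(t-1)\lceil d/2\rceil\ge\max\{2,dt/2\}$ choices per slab.

The union is the same for all choices, so coarse queries and EQs can be answered independently of them. Each fine query has at most two possible answers. For fixed random bits of the learner, the answer sequences of the $M^h$ targets thus form a binary prefix code. Its average length is at least $h\log_2M$. □

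The upper bounds use three elementary facts.

**Lemma 1.** *A box that does not contain $x$ meets at most one of the $2d$ rays from $x$.*

**Proof:** If a box meets two opposite rays, it contains $x$ by convexity. If it meets rays in two different coordinates, then in every coordinate one of the two meeting points agrees with $x$, so again it contains $x$. □

**Lemma 2.** *Let $U$ be a set of $u$ directions and let $r$ be uniformly random. Except with probability at most $2e^{-u/8}$, each of $r$ and $-r$ selects at least $u/4$ members of $U$.*

**Proof:** The number selected by $r$ has mean $u/2$ and is a sum of at most $u$ independent variables in $[0,1]$, one per coordinate occurring in $U$. The other members are selected by $-r$. Apply Hoeffding's inequality. □

**Lemma 3.** *Suppose the boxes are disjoint and $y\in B_i$. Let $y_1,\ldots,y_n\in\mathcal X$ lie on different rays from $y$. With $O(\log(2d))$ fine labels, one can find the first $p$ with $y_p\notin B_i$, or establish that there is none. In the first case, only the first $2p$ points need to be computed.*

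**Proof:** To test $y_1,\ldots,y_q$, form one point by adding to $y$ all their displacements in positive directions, and another by adding all their displacements in negative directions. All of $y_1,\ldots,y_q$ lie in $B_i$ exactly when both new points have label $i$. Test $q=1,2,4,\ldots$, capped at $n$, and bisect after the first failure. □

We call this procedure a *scan* of the *proposals* $y_1,\ldots,y_n$. The proposals before the first failure *pass*.

**Proposition 2.** *There is a randomized polynomial-time proper learner that always identifies each of $k$ disjoint boxes. On every run it uses at most $k+1$ EQs and $O(kd\log t)$ labels in total. The expected number of fine labels is $O(k\log^2k\,\log(dt))$.*

**Proof:** Call a box *finished* when all its faces are known. The learner is Algorithm 1.

---

**Algorithm 1** Learning disjoint boxes.

**Main.** While an EQ on the union of the finished boxes returns a counterexample $z$, run a *phase*: draw a uniformly random $r$, and call Sweep$(z,r)$ and then Sweep$(z,-r)$.

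**Sweep$(z,r)$.** Let $Q=\{x\in\mathcal X: r_j(x_j-z_j)\ge0\text{ for all }j\}$. Declare the finished boxes *closed*. All other boxes, seen or not, are *open*. Throughout the sweep, $F$ denotes the part of $Q$ covered by the currently open boxes. If $z\in F$, call Visit$(z)$.

**Visit$(y)$.**

1. Buy the fine label $i$ of $y$. If this is the first visit to $B_i$ in the whole run, store $x_i=y$ and the $2d$ *guesses* $g_{i,\phi}=\mathrm{Search}(f,x_i,\phi)$.
2. While $r$ selects directions in which the face of $B_i$ is unknown, scan those directions from $y$. Use the proposals $\mathrm{Search}(F,y,\phi)$, computed afresh as the scan needs them. Record the faces given by the proposals that pass. If a proposal $y'$ fails, call Visit$(y')$.
3. In each direction $(j,-r_j)$, propose $y$ with its $j$th coordinate replaced by $z_j$. Scan these proposals. At each failure, find that face by a fine search and resume with the remaining proposals.
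4. Scan once from $x_i$, using the guesses in the directions whose faces are still unknown. Record the faces given by the guesses that pass. If one fails, find that face by a fine search.
5. Close $B_i$.

---

*Correctness.* We maintain that $B_i\cap Q$ is known for every closed box. Membership in $F$ can then be tested with one coarse label.

During a visit to $B_i$ we have $B_i\cap Q\subseteq F$. The boxes $B_i\cap Q$ and $B_i$ have the same faces in the directions selected by $r$. By (2.1), the faces recorded in Step 2 are therefore correct. So are those in Step 4, since $B_i\subseteq f$. In each coordinate $j$, Step 3 either shows that $B_i$ extends back to $z_j$ or finds where it stops. Hence $B_i\cap Q$ is known at Step 5.

A failed proposal $y'$ in Step 2 lies in an open box $B_m\ne B_i$. Suppose a visit to $B_m$ were already in progress, begun at $y''$. Recursive calls move only in directions selected by $r$, so $y$ lies coordinatewise between $y''$ and $y'$. This gives $y\in B_m$, contradicting disjointness. Thus each box is visited at most once per sweep. Each failure closes another box, so the sweep terminates.

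Every counterexample $z$ lies in an unfinished box. The first sweep determines its faces selected by $r$, and the second determines any that remain. So there are at most $k$ phases and $k+1$ EQs. When an EQ is accepted, all boxes are finished.

*Coarse labels.* Let $W_i$ be the current set of directions $\phi$ whose face $\phi(B_i)$ is unknown and whose guess $g_{i,\phi}$ lies outside $B_i$. Each such guess lies in another box, and that box does not contain $x_i$. By Lemma 1, $|W_i|\le\min\{k-1,2d\}$. Step 4 either finishes $B_i$ or removes a member of $W_i$. The total number $V$ of visits therefore satisfies

$$V\le k\min\{k,\,2d+1\}.\tag{3.1}$$

Step 1 makes at most $2kd$ searches in all. A scan in Step 2 that fails at position $p$ makes at most $2p$ searches, records $p-1$ new faces, and starts a visit. A scan that does not fail records one new face per search. So Step 2 makes at most $2(2kd+V)=O(kd)$ searches in all. This gives $O(kd\log t)$ coarse labels.

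*Fine labels.* Let $v_i(z)$ be the number of coordinates $j$ in which $z_j$ lies outside the projection of $B_i$. Step 3 has exactly $v_i(z)$ failures. Charge each failed scan in Step 2 to the visit it starts. By Lemma 3, a visit then costs

$$O\big((1+v_i(z))\log(dt)\big)\tag{3.2}$$

fine labels. Each recursive call changes one coordinate and the recursion has depth at most $k$, so every visited box has $v_i(z)<k$. By (3.1), every run buys $O(k^3\log(dt))$ fine labels and takes polynomial time.

Set $K=\lceil40\ln(2k)\rceil$. Call a phase *good* if both of the following hold.

- Every box meeting either of its two orthants has $v_i(z)\le K$.
- For every previously visited box with $|W_i|\ge K$ at the start of the phase, each of $r$ and $-r$ selects at least a quarter of $W_i$.

The vector $r$ is drawn after $z$ and these sets $W_i$ are fixed. For $B_i$ to meet an orthant, $v_i(z)$ of its signs must take prescribed values. Together with Lemma 2, this shows that a phase is bad with conditional probability at most $2k2^{-K}+2ke^{-K/8}\le4k(2k)^{-5}$. Hence the probability that any phase is bad is at most $k^{-3}$. Such runs contribute $O(\log(dt))$ to the expectation.

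Suppose all phases are good, and consider a phase that visits $B_i$, other than the first. If it starts with $|W_i|\ge K$, it ends with $W_i$ at most three quarters as large, by Step 2. Otherwise it finishes $B_i$ or decreases $|W_i|$, by Step 4. So $B_i$ is visited in $O(\log k+K)=O(\log k)$ phases, at most twice in each. There are thus $O(k\log k)$ visits, and by (3.2) each costs $O(\log k\,\log(dt))$ fine labels.

*Worst-case total.* If the number of fine labels ever reaches $kd\lceil\log_2t\rceil$, switch to the baseline for the unfinished boxes, starting with the box containing the current $z$. Every counterexample still yields a finished box. The switch increases the number of fine labels by at most a constant factor, and caps it at $O(kd\log t)$. □

If the other queries need only be polynomial in number, the bound on fine labels can be sharpened.

**Proposition 3.** *A proper learner running in expected polynomial time identifies each of $k$ disjoint boxes with $O(k\log d+k\log k\log t)$ fine labels on every run.*

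**Proof:** For each index seen, keep a box $C_i\subseteq B_i$ and the set $U_i$ of directions whose face is unknown. Let $K$ be as above. Whenever $|U_i|<K$, finish $B_i$ by fine searches and set $C_i=B_i$. This costs $O(kK\log t)$ fine labels in all.

Submit $\bigcup_iC_i$ to the EQ oracle. A counterexample $y$ lies in $F=f\setminus\bigcup_iC_i$. Draw $r$ until it selects at least a quarter of every nonempty $U_i$. By Lemma 2, this takes $O(1)$ draws in expectation.

While some selected $\phi$ has $y+e_\phi\in F$, replace $y$ by $\mathrm{Search}(F,y+e_\phi,\phi)$. Each move increases $\phi(y)$ and ends at a face of some $B_m$ or just before some $C_m$. So there are at most $2kd$ moves, all using coarse labels.

Now buy the fine label $i$ of $y$. For selected $\phi$, the point $y+e_\phi$ is negative or lies in some $C_m$. It can therefore lie in $B_i$ only if it lies in $C_i$. The learner can check this, and by Lemma 1 it happens for at most one $\phi$. For every other selected $\phi$, record $\phi(B_i)=\phi(y)$. Replace $C_i$ by $C_i\vee y$, or set $C_i=\{y\}$ if $i$ is new.

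Unless $i$ is new, this removes at least $|U_i|/4-1\ge|U_i|/8$ directions from $U_i$. So each index is returned in $O(\log(2d))$ of these rounds. □

For fixed $t$ and $k$ polynomial in $d$, Propositions 1 and 3 show that $\Theta(k\log d)$ fine labels are necessary and sufficient to identify the boxes.

### 3.2 Exact Learning of Overlapping Boxes

One box may now hide another completely, so the goal is to learn the union. A nearly linear number of fine labels no longer suffices, even with unlimited computation.

**Proposition 4.** *There is a constant $c>0$ such that the following holds for all large $k$, all $t\ge2$ and all $d\ge2k$. Suppose a randomized proper learner for unions of $k$ boxes makes at most $2^{ck}$ queries and succeeds with probability at least $1/2$. Then in the worst case it buys $\Omega(k^2)$ fine labels in expectation. This holds even if a fine label always names the first box containing the point.*

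**Proof:** We construct $k$-term DNF formulas on at most $2k$ Boolean variables. For general $t$ and $d$, read a coordinate as true when it is nonzero and ignore the extra coordinates. Terms then become boxes. A proper hypothesis becomes a DNF with at most $k$ terms when restricted to 0/1 points whose extra coordinates are zero. So the Boolean case suffices.

*The targets.* For a parameter $h$, take variables $s_i$, $\gamma_j$, $\xi_{j,0}$, $\xi_{j,1}$ for $1\le i,j\le h$, and a variable $\mu$. Write $I=\{i:s_i=1\}$. Fix a circuit that reads $(s,\gamma)$ and accepts exactly when $|I|\ge h/2$ and exactly one $\gamma_j$ is 1. Trees of binary adders give such a circuit with $O(h)$ gates of fan-in two. Add one variable for the value of each gate.

A *fault* is any of the following conjunctions:

- $\xi_{j,b}\wedge\neg\gamma_j$ or $\xi_{j,b}\wedge\neg\mu$;
- $\mu$ together with a setting of one gate's input and output variables that contradicts the gate;
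- $\mu$ together with the negation of the circuit's output variable.

There are $O(h)$ faults. Choose the largest $h$ for which there are at most $n=k-h$, so that $h=\Theta(k)$. Repeat faults to obtain a list $M_1,\ldots,M_n$, and add variables $\tau_1,\ldots,\tau_n$. The other variables are no more numerous than the faults, so there are at most $2k$ variables in all.

For a matrix $Z\in\{0,1\}^{h\times h}$, the target has the following $k$ terms, in this order:

$$\tau_m\wedge M_m\quad(1\le m\le n),\qquad T_i=s_i\wedge\bigwedge_m\tau_m\wedge\bigwedge_j\neg\xi_{j,1-Z_{ij}}\quad(1\le i\le h).$$

Call a point *clean* if all $\tau_m$ are 1 and no fault holds. For $|I|\ge h/2$, the *probe* $P(I,j,b)$ is the unique clean point with set $I$ in which $\xi_{j,b}$ is the only nonzero $\xi$-variable. It satisfies $T_i$ exactly when $i\in I$ and $Z_{ij}=b$.

Only the labels of probes depend on $Z$. Indeed, the label of an unclean point is decided by the first $n$ terms. A clean point with $\xi=0$ satisfies exactly the $T_i$ with $i\in I$. A clean point with $\xi\ne0$ has $\mu=1$ and an accepting circuit. It is either a probe or has $\xi_{j,0}=\xi_{j,1}=1$ for some $j$, in which case it is negative.

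*Claim.* Let $H$ be a DNF with at most $k$ terms that is correct on all non-probes. Then for every $j$, $H$ rejects some probe $P(I,j,b)$.

A term containing two points contains every point obtained by mixing their coordinates. Let $\alpha_m$ be a point that satisfies $M_m$ and has $\tau_m$ as its only nonzero $\tau$-variable. Let $\beta_i$ have $s_i$ and all $\tau$-variables equal to 1, and everything else 0. These $k$ points are positive non-probes, and each $\beta_i$ is clean. In each of the following situations, a term of $H$ would contain a negative non-probe, so none of them occurs.

1. The term contains $\alpha_m$ and $\alpha_{m'}$ with $m\ne m'$. Mixing gives a point with $\tau=0$.
2. It contains $\alpha_m$ and a clean point. Give the clean point the $\tau$-values of $\alpha_m$.
3. It contains $\beta_i$ and a point with $s_i=0$. Set $s_i=0$ in $\beta_i$.
4. It contains $P(I,j,0)$ and $P(I',j,1)$. Set $\xi_{j,1}=1$ in the first probe.

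By items 1–3, the $k$ points $\alpha_m,\beta_i$ need $k$ different terms, which are therefore all the terms of $H$. Let $H_i$ be the term containing $\beta_i$. By items 2 and 3, $P(I,j,b)$ can be covered only by an $H_i$ with $i\in I$.

Fix $j$. By item 4, there are a value $b$ and a set $I$ of at least $h/2$ indices such that no $H_i$ with $i\in I$ contains any probe of the form $P(\cdot,j,b)$. Then $H$ rejects $P(I,j,b)$, proving the claim.

*The adversary.* Choose $Z$ uniformly at random, and consider a simulated teacher that exposes its entries gradually.

- Labels of non-probes are answered correctly.
- For the fine label of $P(I,j,b)$, the teacher examines $Z_{ij}$ for $i\in I$ in increasing order until one equals $b$, exposing the entries examined, and answers correctly. If at least $h/4$ entries of column $j$ are now exposed, the column becomes *spent* and is exposed completely.
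- The coarse label of a probe is answered correctly if its column is spent. Otherwise the answer is "positive."
- An EQ is answered with a misclassified non-probe if there is one. Otherwise the teacher uses the claim to return a rejected probe from an unspent column, asserting that it is positive.

The simulation stops if all columns become spent. Since the teacher never consults unexposed entries, they remain independent and uniform given the history. A probe in an unspent column involves at least $h/4$ unexposed entries. So each answer is false with probability at most $2^{-h/4}$. Also, each fine query examines at most two previously unexposed entries in expectation.

A truthful teacher can copy the simulation until it stops or would answer falsely. Suppose the learner buys at most $L$ fine labels in expectation against this teacher. Count its output as a last EQ, and let $q$ bound its number of queries. Halt it if it tries to exceed $q$ queries or $8L$ fine labels. By Markov's inequality, it still succeeds with probability at least $3/8$.

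It can succeed only if the simulation gives a false answer or spends all columns. The latter requires fine queries to examine at least $h^2/4$ new entries, while the expected number is at most $16L$. Hence

$$\frac38\le q\,2^{-h/4}+\frac{64L}{h^2}.$$

For small enough $c$ and large $k$, the first term is at most $1/8$. Then $L\ge h^2/256=\Omega(k^2)$. □

This bound is attained by an efficient learner when $t$ is fixed.

**Proposition 5.** *There is a deterministic polynomial-time proper learner for unions of $k$ arbitrary boxes that uses $O(k^2\log t+k\log d)$ fine labels and EQs, however the oracle chooses among the boxes containing a point.*

**Proof:** For each index $i$ seen so far, let $C_i\subseteq B_i$ be the bounding box of the points labeled $i$. Keep a set $U_i$ of directions, initially all $2d$, such that $\phi(C_i)=\phi(B_i)$ whenever $\phi\notin U_i$.

In each round we submit $\bigcup_iC_i$ to the EQ oracle. A counterexample $z$ is positive and lies outside every $C_i$. We move it using coarse labels, and then buy one fine label.

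*Choosing directions.* Let $V_i\ne\emptyset$ be the set of coordinates in which $z$ lies outside the projection of $C_i$. Choose a set $N$ of seen indices that maximizes $|N|-|S|$, where $S=\bigcup_{i\in N}V_i$. Such a set can be computed by bipartite matching.

Comparison with the empty set gives $|S|\le|N|$. Maximality also implies Hall's condition for the sets $V_i\setminus S$ with $i\notin N$, so they have distinct representatives $j_i$. For $i\in N$, choose any $j_i\in V_i$. For every seen $i$, let $\phi_i$ be the direction in coordinate $j_i$ with $\phi_i(z)>\phi_i(C_i)$.

At most $k$ coordinates belong to $S$ or are representatives. Call the others *ordinary*. Call $i$ *heavy* if $u_i=|U_i|\ge16k$. We choose signs $r_j$ on the ordinary coordinates that select at least $u_i/4$ members of $U_i$ for every heavy $i$. To do so, put

$$a_{ij}=\mathbf 1[(j,+1)\in U_i]-\mathbf 1[(j,-1)\in U_i],\qquad D_i=\sum_{j\text{ ordinary}}r_ja_{ij}.$$

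Choose the signs one at a time so that each new cross term in $\sum_{i\text{ heavy}}D_i^2/u_i$ is nonpositive. The final sum is at most $\sum_{i\text{ heavy}}\sum_ja_{ij}^2/u_i\le k$. Thus $|D_i|\le\sqrt{ku_i}\le u_i/4$. The number of selected members of $U_i$ is at least $(u_i-2k-|D_i|)/2\ge u_i/4$, as required.

*Active directions.* Let $\delta$ be the $\ell_1$ distance between boxes, that is, the sum of the gaps between their projections. For any point $y$,

$$\delta(C_i\vee y,C_m)+\delta(C_i,C_m\vee y)=\delta(C_i,C_m).\tag{3.3}$$

To see this, consider a coordinate with a gap from $a$ to $b$, and let $p$ be the point of $[a,b]$ nearest to $y_j$. The two terms on the left contribute $b-p$ and $p-a$. A coordinate with no gap contributes nothing.

Say that $i\in N$ is *served* at $y$ if some $m\in N$ satisfies

$$\delta(C_i,C_m)>0\quad\text{and}\quad\delta(C_i\vee y,C_m)\le\tfrac23\,\delta(C_i,C_m).$$

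Indices outside $N$ are never served. The directions *active* at $y$ are the $(j,r_j)$ for ordinary $j$, and the $\phi_i$ for unserved $i$.

*Claim.* Consider any path from $z$ whose unit steps follow currently active directions. Along it, served indices stay served, and every unserved $i$ satisfies $\phi_i(y)>\phi_i(C_i)$.

The inequalities hold at $z$. Consider a step from $y$ to $y'$ in coordinate $j$. If $j\notin S$, all $C_i$ with $i\in N$ contain $z_j$ in their projections, so the set of served indices is unchanged. Any $\phi_i$ in this coordinate is the direction of the step, so the inequalities persist.

If $j\in S$, the step follows $\phi_i$ for an unserved $i\in N$. By symmetry, let $\phi_i=(j,+1)$. Indices outside $N$ are unaffected. For $m\in N$ there are two cases.

- Suppose $y_j$ is at least the lower endpoint of $C_m$ in coordinate $j$. Then $C_m\vee y'\supseteq C_m\vee y$, so a served $m$ stays served. If $m$ is unserved, its inequality rules out $\phi_m=(j,-1)$, so the inequality persists.
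- Otherwise $y_j$ lies strictly between the projections of $C_i$ and $C_m$, and $\Delta=\delta(C_i,C_m)\ge2$. Since $i$ is unserved, (3.3) gives $\delta(C_i,C_m\vee y)<\Delta/3$. Hence $\delta(C_i,C_m\vee y')\le\lceil\Delta/3\rceil\le2\Delta/3$, and $m$ is served at $y'$.

This proves the claim. It follows that the set of active directions only shrinks. Moreover, it never contains two opposite directions. Otherwise $y$ would lie in a gap between the boxes of two unserved indices in $N$, contradicting (3.3).

*The walk.* Start at $y=z$. While some active $\phi$ has $y+e_\phi\in f$, do the following. Take the segment of the ray from $y+e_\phi$ to the first point where $\phi$ is inactive, or to the boundary of $\mathcal X$ if there is none. Its endpoint can be computed by bisection without queries, because moving along $\phi$ only enlarges $C_i\vee y$ for the unserved $i$ with $\phi_i=\phi$. Move to $\mathrm{Search}(F,y+e_\phi,\phi)$, where $F$ is the positive part of this segment.

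The claim applies to this move, since it does not require the intermediate points to be positive. Each move deactivates a direction or increases $\phi(y)$ to one of the values $\phi(B_m)$. So there are at most $d+kd$ moves, and the walk takes polynomial time.

At the final point $y$, buy a fine label $i$. Every active $\phi$ has $y+e_\phi\notin f$, so $\phi(B_i)=\phi(y)$. Add $y$ to $C_i$ and delete all these directions from $U_i$.

*Counting rounds.* At most $k$ rounds return a new index. We classify the others by the state of $i$ just before the update.

1. *$i$ is heavy.* Then $U_i$ loses at least a quarter of its members. This happens $O(\log(2d))$ times per index.
2. *$i$ is neither heavy nor served.* By the claim, $\phi_i(B_i)\ge\phi_i(y)>\phi_i(C_i)$, so $\phi_i\in U_i$. This direction is active and is deleted. This happens fewer than $16k$ times per index.
3. *$i$ is not heavy and is served through $m$, with $\delta(C_i,C_m)\ge t$.* The distance drops by at least $t/3$, and so does $\sum_\phi(\phi(B_i)-\phi(C_i))$. This sum never increases and is less than $16kt$ once $i$ is not heavy. This happens at most $48k$ times per index.
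4. *$i$ is served through $m$, with $0<\delta(C_i,C_m)<t$.* This integer never increases, and now drops by at least a third. This happens $O(\log t)$ times per pair of indices.

There are thus $O(k^2\log t+k\log d)$ rounds, each using one EQ and one fine label, before an EQ is accepted. □

For fixed $t$ and $2k\le d\le2^{o(k)}$, Propositions 4 and 5 match. In particular, in this range properly learning $k$-term DNF with polynomially many queries takes $\Theta(k^2)$ fine labels.

## 4 Discussion

In the cost model of [1], coarse and fine labels have prices $c_1\le c_2$. The baseline spends $O(c_2kd\log t)$ on labels. Algorithm 1 spends

$$O\big(c_1kd\log t+c_2k\log^2k\,\log(dt)\big)$$

in expectation. The coarse price therefore determines the order of this bound for every price ratio $c_2/c_1$ up to $d\log t/(\log^2k\,\log(dt))$. For example, with $d=k$ Boolean features, the number of fine labels falls from order $k^2$ to $O(k\log^3k)$.

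When the boxes partition $\mathcal X$, the total number of queries falls as well. All coarse labels are known to be positive. The learner can also answer its own EQs: it finds a point outside the finished boxes by repeatedly halving $\mathcal X$ and comparing volumes. Proposition 2 thus recovers any partition of the grid into $k$ boxes from an expected $O(k\log^2k\,\log(dt))$ label queries and no other queries. This includes the leaf partition of any axis-parallel decision tree.

## 5 Related Work

The closest result is the baseline of Mo et al. [1]. Without fine labels, Bshouty and Burroughs [2] proved computational hardness of properly learning unions of boxes, and Hellerstein and Raghavan [4] proved superpolynomial query lower bounds for properly learning DNF. If hypotheses may be improper, Beimel and Kushilevitz [5] learn unions of disjoint boxes in polynomial time. Alman, Nadimpalli, Patel and Servedio [6] improperly learn $k$-term DNF in time $\mathrm{poly}(d)\,2^{\tilde O(\sqrt k)}$. Our results measure how much fine-grained information makes proper learning efficient.

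Several works use labels that identify a box. The path-finding method of Tramèr et al. [7] extracts a decision tree from leaf identifiers by searching each feature at each leaf, so its cost is linear in $d$. Hopkins et al. [8] study same-leaf queries. Black, Mazumdar, Saha and So [9] show that labeling a worst-case pool of $n$ points partitioned by $k$ boxes takes $\Theta(kd\log(1+n/(kd)))$ queries, and that linear dependence on $d$ is unavoidable even for decision lists. We do not improve those bounds for arbitrary pools. Our logarithmic dependence on $d$ comes from being able to query the whole grid, as the baseline can.

Several ingredients of the proofs have precedents. The use of Lemma 1 to bound the number of misleading rays follows Blum and Rudich [10], and it also underlies the protected sets of [6]. Lemma 3 is adaptive group testing with doubling [11]. Walking to an extremal positive point is familiar from monotone DNF learning [3] and Bshouty's monotone theory [12]. The use of Hall's theorem resembles an argument of Aharoni and Linial [13], and the greedy balancing of signs is standard. In Proposition 4, terms that check a circuit's gates follow Angluin and Kharitonov [14], and the uninformative counterexamples follow Angluin's approximate fingerprints [15].

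## 6 Conclusions

Within the query bounds of Mo et al., $O(k\log^2k\,\log(dt))$ expected fine labels suffice to identify $k$ disjoint boxes. Efficient proper learning also survives arbitrary overlaps, where the number of fine labels becomes quadratic in $k$.

Three gaps remain. Propositions 1 and 2 differ by a factor of $\log^2k$. Proposition 1 concerns identifying the individual boxes, so a learner that wants only their union might need fewer fine labels. Finally, for overlapping boxes we have not determined the optimal dependence on $t$, or whether $O(kd\log t)$ coarse labels suffice.
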